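# The Complexity of Information Design with Framing

Claude

*Autonomous unpublished manuscript*

## Abstract

A sender who frames her message can shift a receiver's prior before she signals to him. Dütting et al. model this as the joint choice of a belief from a convex set $B$ and a signaling scheme. They state a quasi-polynomial-time approximation scheme for this problem and leave its exact complexity open.

We give a deterministic *polynomial-time* scheme with the same relaxation of obedience. It applies to every well-conditioned belief space, including the simplex, all boxes and all total-variation balls. It loses no utility unless the optimum is already within a factor $1-\delta$ of the sender's first best. Neither qualification can be dropped. For general polytopes it is NP-hard to distinguish utility near 1 from utility near 0, so the earlier theorem fails in its stated generality unless P = NP. Never losing utility takes quasi-polynomial time under Gap-ETH.

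We also settle the exact complexity: joint optimization is $\exists\mathbb R$-complete, even when every belief is inducible. Finally, for a fixed signaling scheme, we strengthen the known impossibility of an FPTAS to NP-hardness of every nontrivial constant additive approximation.

## 1 Introduction

In Bayesian persuasion [19], a sender influences a decision by choosing how signals correlate with the state of the world. The wording of a message plays no role. Experiments going back to Tversky and Kahneman [25] show that wording does matter. Dütting, Hossain, Lin, Paes Leme, Ravindranath, Xu and Zuo [15] bring the two views together. In their model a *framing* sets the receiver's subjective prior, and a signal then updates it by Bayes' rule.

Consider a retailer who writes the text of her storefront and also runs a recommendation system. The text moves a shopper's expectations, though only so far: perhaps within some total-variation distance of the truth, or within a fixed factor for each product type. She needs to know which expectations to aim for and which recommendations to pair with them. Even if she can predict the effect of every text, this is a non-convex problem. We study when it can be solved efficiently.

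### 1.1 Summary of Our Contributions

Let $n$ be the number of states, $m$ the number of actions, and $B$ the set of inducible priors. There are two principal computational statements in [15]. Optimizing the framing under a fixed scheme has no additive FPTAS unless P = NP (their Theorem 1). For joint optimization over any convex $B$, an $\varepsilon$-obedient policy as good as the best obedient one can be found in time $n^{O(\log m/\varepsilon^2)}$ (their Theorem 4).

**A polynomial-time scheme:** Our main result, Theorem 2, removes $n$ from the base of this running time. Let OPT be the optimal utility and $W$ the sender's first-best utility. For the simplex, a box or a total-variation ball, we compute an $\varepsilon$-obedient policy with belief in $B$ and utility at least $\min\{\mathrm{OPT},(1-\delta)W\}$ in time
$$\mathrm{poly}(\text{input})\cdot\big(1/(\varepsilon\delta)\big)^{O(\log(m/\varepsilon)/\varepsilon^2)}.$$
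This is polynomial for fixed $\varepsilon,\delta$. The theorem covers every polytope, with an exponent that depends on a condition number and, logarithmically, on the number of constraints.

**Limits of approximation:** Some condition on $B$ is unavoidable. For general polytopes, it is NP-hard to distinguish obedient utility $1-\delta$ from $\varepsilon$-obedient utility $\varepsilon+\delta$, even with two actions (Theorem 3). Thus Theorem 4 of [15] needs a correction, which we explain in Section 4.2. On the full simplex that theorem is valid, and we show that its exponent $\log m/\varepsilon^2$ is optimal up to a constant factor under Gap-ETH (Theorem 4). A polynomial-time scheme therefore needs $\delta>0$.

**Exact obedience:** We answer the open question of [15] by proving that joint optimization is $\exists\mathbb R$-complete, already on the full simplex (Theorem 5). There, Theorem 3 of [15] gives a $(1-1/n)$-approximation under $\varepsilon$-obedience. We obtain an exactly obedient $(1-\delta)$-approximation in time $2^{O(1/\delta)}\mathrm{poly}(\text{input})$, which is optimal under Gap-ETH (Theorem 6).

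**Framing-only optimization:** It is NP-hard to distinguish utility $1-\delta$ from utility $\delta$, even with three actions and a state-independent sender utility (Theorem 1). With two actions such a gap is impossible.

### 1.2 Related Work

**Algorithmic information design.** The closest work is [15], whose model we use. With the framing fixed, the problem is persuasion with heterogeneous priors [3], which is a linear program as in [14]. Framing-only optimization is a special Bayesian Stackelberg game [15]. General games of this kind are NP-hard [11] and hard to approximate within polynomial multiplicative factors [12, 20]. Theorem 1 concerns the additive gap, and its receiver has a single payoff table.

**Sparsification.** The algorithm of [15] enumerates sparse distributions, in the manner of [4, 21]. Bernasconi et al. [7] extend this method to quasi-polynomial covers for bounded-range polynomials on polytopes, and they point out that sparse points can miss a polytope altogether. Their result does not apply directly here, since the sender's utility is a sum of ratios in the joint law of state and action. We instead enumerate only over the few states that matter to the sender, and round a linear program using conditional expectations [23].

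**Hardness techniques.** Lemma 1 is a routine use of Label Cover with the consistency constraints built into a subspace, as in [9]. For the hardness of norm maximization over polytopes, see [8]. Combining equations as the coefficients of a polynomial is an idea from [5].

Splitting a formula into large blocks follows [1], and was applied to persuasion in [10]. Golowich [16] obtains nearly tight $1/\varepsilon^2$ exponents for Nash equilibria and free games by using small sets of sign vectors. Our Lemma 3 is a version of his Lemma 4.1 and serves the same purpose.

Our $\exists\mathbb R$ reduction starts from ETR-INV [2] and works with squaring constraints in a small range, as in [22]. The additional ingredient is a sum of reciprocals of affine functions that locally vanishes exactly on a parabola (Lemma 4).

## 2 Model: Persuasion with an Inducible Prior

**Instances.** There are finite sets $\Omega$ of states and $A$ of actions, with $n=|\Omega|$ and $m=|A|$. The state is drawn from $\mu_0\in\Delta(\Omega)$. The sender and receiver have utilities $u,v:A\times\Omega\to[0,1]$. All data are rational, and $|I|$ denotes the length of the whole input. As in [15], $\mu_0$ has full support and every action is the unique best response to some belief. All our hard instances satisfy these assumptions.

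**Framing and signaling.** The sender selects the receiver's prior $\mu$ from a nonempty closed convex set $B\subseteq\Delta(\Omega)$. A scheme $\pi:\Omega\to\Delta(S)$ generates a signal $s$. The receiver then maximizes $\sum_\omega\mu(\omega)\pi(s|\omega)v(a,\omega)$ over $a$, breaking ties for the sender. The sender's utility is evaluated under $\mu_0$. In *framing-only optimization*, $\pi$ is part of the input.

In *joint optimization* the sender also chooses $\pi$, and signals may be taken to be recommended actions [15, Observation 1].

**Definition 1 (Obedience).** A policy $(\mu,\pi)$ with $\pi:\Omega\to\Delta(A)$ is *$\varepsilon$-obedient* if
$$\sum_\omega\mu(\omega)\pi(a|\omega)\,[v(b,\omega)-v(a,\omega)]\le\varepsilon\qquad\text{for all }a,b\in A.$$
It is *obedient* if this holds with $\varepsilon=0$. Its utility is $U(\pi)=\sum_{\omega,a}\mu_0(\omega)\pi(a|\omega)u(a,\omega)$. We write OPT for the largest utility of an obedient policy with $\mu\in B$.

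This is the bilinear program of [15]. In particular, $\mu$ may vanish on some states if $B$ permits it.

**Losses.** Put
$$w(\omega)=\mu_0(\omega)\max_a u(a,\omega),\qquad W=\sum_\omega w(\omega),\qquad \ell(a,\omega)=w(\omega)-\mu_0(\omega)u(a,\omega).$$
The *loss* of $\pi$ is $\sum_{\omega,a}\pi(a|\omega)\ell(a,\omega)=W-U(\pi)$, and the optimal loss is $L^*=W-\mathrm{OPT}$. A *favorite* action at $\omega$ is one with $\ell(a,\omega)=0$. For a nonnegative vector $x$ we write $|x|$ for its total mass. Unit vectors are denoted $e_i$.

## 3 Framing-Only Optimization

Theorems 1 and 3 start from the same gap problem. The proofs for this section are in Appendix A.

**Lemma 1.** Fix a rational $\delta\in(0,1)$. The input is a full-support distribution $\nu$ on a finite set $Z$ and a subspace $V\subseteq\mathbb R^Z$ given by equations, such that $F=\{f\in V:f\ge0,\ \mathbb E_\nu f=1\}$ is nonempty. It is NP-hard to distinguish the following cases.

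- *Yes:* some $f\in F$ has $\nu(f=0)\ge1-\delta$.
- *No:* every $f\in F$ has $\mathbb E_\nu(f-1)^2\le\delta^2$.

**Theorem 1 (Maximal additive gap).** For every $\delta\in(0,1/2)$, it is NP-hard to distinguish framing-only instances with optimal utility at least $1-\delta$ from those with optimal utility at most $\delta$. This holds with $B=\Delta(\Omega)$, three actions, a state-independent sender utility, and $\pi(s|\omega)>0$ for all $s,\omega$.

*Proof sketch.* The sender wants a middle action, which the receiver takes only if his posterior is almost exactly balanced. Each signal therefore imposes one linear equation on $\mu$. We choose these equations so that a belief satisfying many of them must encode an element of $F$ with many zeros. ∎

Three actions are needed. With two actions, each is strictly optimal in some state. The point mass on that state induces that action after every signal the receiver considers possible, and the sender's preferred action after the others. The utilities of the two point masses thus sum to at least the optimum, so the better one is a $1/2$-approximation.

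## 4 Framing-Signaling Joint Optimization

### 4.1 A Polynomial-Time Approximation Scheme

We describe the belief space as
$$B=\{\mu\in\Delta(\Omega)\cap Q:\ \phi_j(\mu)\le0\text{ for }j=1,\dots,r\}.$$
Here $Q=\prod_\omega[\underline q_\omega,\overline q_\omega]\subseteq[0,1]^\Omega$ is a box and $\phi_j(\mu)=\sum_\omega\phi_{j\omega}(\mu(\omega))$. Each $\phi_{j\omega}$ is the maximum of a given list of affine functions with slopes in $[-1,1]$.

**Definition 2 (Condition number).** For $\kappa\ge1$, the description is *$\kappa$-conditioned* if every $\mu\in\Delta(\Omega)\cap Q$ is within $\ell_1$-distance $\kappa\max\{0,\phi_1(\mu),\dots,\phi_r(\mu)\}$ of $B$.

Every rational polytope in the simplex has such a description with finite $\kappa$, by Hoffman's bound [17]. In the following cases $\kappa$ does not depend on $n$.

- The simplex and its intersection with any box have $r=0$ and $\kappa=1$. This includes bounds on the ratios $\mu(\omega)/\mu_0(\omega)$.
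- A ball $\|\mu-\mu_1\|_1\le\rho$ with center $\mu_1\in\Delta(\Omega)\cap Q$ has $r=\kappa=1$ for every radius. To see this, move straight toward $\mu_1$.
- If some belief in $Q$ satisfies all $r$ constraints with slack $\sigma\in(0,1]$, then mixing with it gives $\kappa=2/\sigma$.

**Theorem 2 (PTAS for joint optimization).** There is a deterministic algorithm with the following guarantee. Its input is an instance, a number $\kappa$, a $\kappa$-conditioned description of $B$, and parameters $\varepsilon\in(0,1/2]$ and $\delta\in[0,1)$. It returns an $\varepsilon$-obedient policy $(\mu,\pi)$ with $\mu\in B$ and
$$U(\pi)\ \ge\ \min\{\mathrm{OPT},\,(1-\delta)W\}\ \ge\ (1-\delta)\,\mathrm{OPT}.$$
Its running time is
$$\mathrm{poly}(|I|)\cdot\Big(\frac\kappa\varepsilon\min\Big\{n,\frac1\delta\Big\}\Big)^{O\left(\frac{\kappa^2}{\varepsilon^2}\log\frac{\kappa(m+r)}\varepsilon\right)},$$
which is polynomial for fixed $\kappa$, $\varepsilon$ and $\delta>0$.

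The idea is to let each state choose its belief mass and its recommendation at random, which makes the problem linear. Independent rounding then works unless some states receive a large random mass. Only logarithmically many states are valuable to the sender, and among them we guess the large masses. At the other states we average the large outcomes away. Averaging may destroy the sender's utility at a state, but it affects few states in expectation, and each of them is cheap.

*Proof.* Set
$$\eta=\frac{\varepsilon}{24\kappa},\qquad R=m^2+r+2,\qquad t=\Big\lceil\frac4{\eta^2}\ln\frac{2R}\eta\Big\rceil,\qquad\theta=\frac{\varepsilon\delta W}{3t}.$$
Call $\omega$ *heavy* if $w(\omega)>\theta$, and *light* otherwise. The set $H$ of heavy states has size at most $\min\{n,3t/(\varepsilon\delta)\}$.

For a family $x=(x_\omega)_\omega$ of vectors in $\mathbb R_{\ge0}^A$, define $R$ *tests*:
$$\sum_\omega x_\omega(a)[v(b,\omega)-v(a,\omega)]\quad(a,b\in A),\qquad\sum_\omega\phi_{j\omega}(|x_\omega|)\quad(j\le r),\qquad\pm\Big(\sum_\omega|x_\omega|-1\Big).$$
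Each test has the form $\Psi(x)=\sum_\omega\psi_\omega(x_\omega)$, where $\psi_\omega$ is convex and 1-Lipschitz in $\ell_1$. Fix an optimal policy $(\mu^*,\pi^*)$. All tests are nonpositive at $x_\omega=\mu^*(\omega)\pi^*(\cdot|\omega)$.

**Step 1: Guessing and linear programming.** A *guess* consists of a set $G\subseteq H$ with $|G|\le t$ and nonnegative integers $(k_\omega)_{\omega\in G}$ with sum at most $t/\eta$. The number of guesses is at most
$$\binom{|H|+t}{t}\binom{\lfloor t/\eta\rfloor+t}{t}\le\big(e^2(1+|H|/t)(1+1/\eta)\big)^t,$$
which is within the claimed running time.

A guess specifies the masses allowed at each state. For $\omega\in G$, the only allowed mass is $\underline q_\omega+k_\omega\eta/t$. For $\omega\notin G$, the allowed masses are $\underline q_\omega+k\eta/n$ for $k=0,1,\dots$. We remove all masses above $\overline q_\omega$. For $\omega\in H\setminus G$ we also remove those above $1/t$.

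For each state, choose the law of a pair $(Y_\omega,A_\omega)$ consisting of an allowed mass and an action. Write $X^0_\omega=Y_\omega e_{A_\omega}$ and $M_\omega=\mathbb EY_\omega$, and solve
$$\min\ \sum_\omega\mathbb E\,\ell(A_\omega,\omega)\quad\text{s.t.}\quad\sum_\omega M_\omega\le1,\qquad\mathbb E\,\Psi(X^0)\le2\eta\ \text{ for every test }\Psi.\tag{1}$$
This is a linear program in the laws, of size $\mathrm{poly}(|I|,1/\eta)$.

Some guess has value at most $L^*$. Take $G=\{\omega\in H:\mu^*(\omega)>1/t\}$. Round $\mu^*(\omega)-\underline q_\omega$ down to a multiple of $\eta/t$ on $G$, and to a multiple of $\eta/n$ elsewhere. This gives a vector $\bar y\le\mu^*$ of allowed masses with $\|\bar y-\mu^*\|_1\le2\eta$. Let $Y_\omega=\bar y(\omega)$ and $A_\omega\sim\pi^*(\cdot|\omega)$. Each test is linear or depends only on the masses. Its expectation is therefore its value at $(\bar y(\omega)\pi^*(\cdot|\omega))_\omega$, which is at most $2\eta$. The objective equals $L^*$.

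We keep the best solution of (1) over all guesses.

**Step 2: Averaging the large outcomes.** For each state, define an event $E_\omega$ on the probability space of $(Y_\omega,A_\omega)$.

- For $\omega\in G$, it is the whole space.
- For $\omega\in H\setminus G$, it is empty.
- For light $\omega$, it contains $\{Y_\omega>1/t\}$ and has probability exactly $\min\{1,tM_\omega\}$. Such an event exists by Markov's inequality, after splitting at most one atom.

Let $X_\omega=\mathbb E[X^0_\omega\mid E_\omega]$ on $E_\omega$, and $X_\omega=X^0_\omega$ elsewhere. Then $|X_\omega|\in[\underline q_\omega,\overline q_\omega]$ and $\mathbb E|X_\omega|=M_\omega$. Jensen's inequality gives $\mathbb E\Psi(X)\le2\eta$ for every test.

Moreover, *each $X_\omega$ is deterministic or always has mass at most $1/t$*. The only case to check is a light state with $0<tM_\omega<1$. There the mass on $E_\omega$ is at most $M_\omega/\Pr(E_\omega)=1/t$.

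Let $\ell_\omega(x_\omega)=\sum_a\ell(a,\omega)x_\omega(a)/|x_\omega|$, with $\ell_\omega(0)=0$. At a state in $G$ the mass $Y_\omega$ is constant, so averaging does not increase the expected loss. At a light state it adds at most $\theta\Pr(E_\omega)\le\theta tM_\omega$. Hence
$$\Lambda:=\sum_\omega\mathbb E\,\ell_\omega(X_\omega)\le L^*+\theta t=L^*+\tfrac\varepsilon3\delta W.\tag{2}$$

**Step 3: Rounding.** Take the $X_\omega$ independent. Fix a test and let $Z_\omega=\psi_\omega(X_\omega)-\mathbb E\psi_\omega(X_\omega)$. If $X_\omega$ is not deterministic, then $|\psi_\omega(X_\omega)-\psi_\omega(0)|\le|X_\omega|\le1/t$. In all cases, therefore, $|Z_\omega|\le2/t$ and $\mathbb EZ_\omega^2\le M_\omega/t$.

Put $s=\eta t/2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb E\,e^{s(\Psi(X)-3\eta)}\le e^{-s\eta}\prod_\omega e^{s^2M_\omega/t}\le e^{-\eta^2t/4}\le\frac\eta{2R}.$$
So the potential
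$$\Phi(X)=\frac1\Lambda\sum_\omega\ell_\omega(X_\omega)+2\sum_\Psi e^{s(\Psi(X)-3\eta)}$$
has expectation at most $1+\eta$. If $\Lambda=0$, the loss is always zero and we omit the first term.

Conditional expectations of $\Phi$ are sums of products of one-state expectations. They can be computed to additive error $\eta/(2n)$ in time $\mathrm{poly}(|I|,t)$. Fixing the states one at a time thus yields an outcome $x$ with $\Phi(x)\le1+2\eta<2$. For this outcome,
$$\sum_\omega\ell_\omega(x_\omega)\le(1+2\eta)\Lambda\qquad\text{and}\qquad\Psi(x)\le3\eta\ \text{ for every test}.$$

**Step 4: Returning to $B$.** Let $y(\omega)=|x_\omega|$. Let $\pi'(\cdot|\omega)=x_\omega/|x_\omega|$, or a favorite action if $x_\omega=0$. The vector $y$ lies in $Q$ and has mass within $3\eta$ of 1. Since $Q$ meets the simplex, we can raise or lower coordinates to get $y'\in\Delta(\Omega)\cap Q$ with $\|y'-y\|_1\le3\eta$. Then $\phi_j(y')\le6\eta$ for all $j$.

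Compute an $\ell_1$-nearest point $\mu\in B$ to $y'$ by linear programming. It satisfies $\|\mu-y\|_1\le3\eta+6\kappa\eta\le9\kappa\eta$. Hence $(\mu,\pi')$ violates each obedience constraint by at most $12\kappa\eta=\varepsilon/2$. Moving the belief does not affect the loss of $\pi'$.

Finally, let $\pi$ follow $\pi'$ with probability $1-\varepsilon/2$ and recommend a favorite action otherwise. Then $(\mu,\pi)$ is $\varepsilon$-obedient. By (2), its loss is at most
$$(1-\tfrac\varepsilon2)(1+2\eta)\Lambda\le(1-\tfrac\varepsilon3)\Lambda\le(1-\tfrac\varepsilon3)L^*+\tfrac\varepsilon3\delta W\le\max\{L^*,\delta W\}.\qquad∎$$

### 4.2 The Limits of Approximation

We first show that the dependence on the belief space cannot be removed. A *prosecutor–judge instance* has two actions, convict and acquit, and each state is either guilty or innocent. The receiver gets 1 for the correct verdict and 0 otherwise. The sender gets 1 for a conviction and 0 otherwise.

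**Theorem 3 (Hardness for general polytopes).** Fix $\delta\in(0,1/2)$. Consider prosecutor–judge instances in which $B$ is given by linear constraints and contains only full-support beliefs. It is NP-hard to distinguish the following cases.

- $\mathrm{OPT}\ge1-\delta$.
- For all $\varepsilon,\rho\ge0$, every $\varepsilon$-obedient policy whose belief is within $\ell_1$-distance $\rho$ of $B$ has utility at most $\varepsilon+\rho+\delta$.

*Proof.* Apply Lemma 1 with a rational parameter $\alpha\le\delta/3$. The states are the elements of $Z$, all innocent, and one guilty state $g$. Let $\mu_0=(1-\alpha)\nu+\alpha e_g$. Let $B=\{\mu_f:f\in F\}$, where
$$\mu_f(g)=\alpha,\qquad\mu_f(z)=(1-\alpha)\,\nu(z)\,\big(\alpha+(1-\alpha)f(z)\big).$$
Solving for $f(z)$ turns the constraints of $F$ into linear constraints for $B$.

In the Yes case, choose $\mu_f$ for the promised $f$. Recommend conviction at $g$ and wherever $f=0$, and acquittal elsewhere. The convicted innocent states have $\mu_f$-mass at most $\alpha=\mu_f(g)$, so the policy is obedient. Its utility is at least $\alpha+(1-\alpha)^2\ge1-\delta$.

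In the No case, $\|\mu_f-\mu_0\|_1\le\mathbb E_\nu|f-1|\le\alpha$ for all $f\in F$. Given a policy as in the statement, put
$$h(\omega)=\pi(\text{convict}|\omega)\,[v(\text{acquit},\omega)-v(\text{convict},\omega)]\in[-1,1].$$
Then $\mathbb E_\mu h\le\varepsilon$, and so $U(\pi)\le\mathbb E_{\mu_0}h+2\alpha\le\varepsilon+\rho+3\alpha$. ∎

With two actions and fixed $\varepsilon$, the running time in Theorem 4 of [15] is polynomial. That theorem, read for all convex $B$, would therefore imply P = NP. Its proof samples from $\mu^*$ and needs the empirical distribution to lie in $B$. This holds for the simplex but not in general.

A footnote to that proof assumes that $B$ contains at least one point of the sampling grid, and otherwise gives an error bound that grows with $n$. The assumption does not suffice. Add an innocent state $o$ to our instance, take the prior $(\mu_0+e_o)/2$, and use the belief space $\mathrm{conv}(B\cup\{e_o\})$, which contains a point mass. The Yes case still has utility at least $1-\delta$. In the No case, $\varepsilon$-obedience at $(1-\lambda)\mu+\lambda e_o$ with $\mu\in B$ requires
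$$(1-\lambda)\mathbb E_\mu h+\lambda\,\pi(\text{convict}|o)\le\varepsilon.$$
If $\lambda\le1/2$, then $\mathbb E_\mu h\le2\varepsilon$. If $\lambda>1/2$, then $\pi(\text{convict}|o)\le2\varepsilon+\alpha$, because $\mathbb E_\mu h\ge-\alpha$. Either way, the utility is at most $1/2+\varepsilon+\delta$.

Next we show that the slack $\delta$ is needed. We use Gap-ETH [13, 18] in its deterministic bounded-occurrence form. It asserts that there are constants $c_0>0$, $\gamma\in(0,1)$ and $D\ge1$ for which the following task cannot be done in time $O(2^{c_0N})$. Given a 3-CNF formula with $N$ clauses, each variable occurring in at most $D$ of them, decide whether it is satisfiable or every assignment violates at least $\gamma N$ clauses.

**Theorem 4 (The exponent is optimal).** Under Gap-ETH there are $c,\varepsilon_0>0$ such that the following holds for every fixed rational $\varepsilon\in(0,\varepsilon_0)$. Even for $B=\Delta(\Omega)$, no algorithm running in time $\mathrm{poly}(|I|)\cdot n^{c\log m/\varepsilon^2}$ always finds an $\varepsilon$-obedient policy with utility at least $\min\{\mathrm{OPT},(1-\varepsilon/n)W\}$.

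*Proof sketch.* States are satisfying assignments of blocks of clauses, and the sender pays for each state that she makes the receiver consider possible. Her budget allows about one state per block. The receiver's deviations check that the chosen assignments agree. A set of $2^{O(\varepsilon^2t)}$ sign vectors suffices to check $t$ blocks at once. See Appendix B.2. ∎

### 4.3 Optimizing under Exact Obedience

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities. It contains NP.

**Theorem 5 (Exact complexity).** For a polytope $B$ given by linear constraints, deciding whether OPT is at least a given rational number is $\exists\mathbb R$-complete. It remains so for $B=\Delta(\Omega)$.

*Proof sketch.* If two actions are recommended at a state with masses $z$ and $1$, the sender's loss there is an affine function of $1/(1+z)$. Obedience can impose linear relations among these masses. We combine sixteen such reciprocals into a function that is locally a positive multiple of $(y-x^2)^2$. A single utility threshold then enforces many quadratic equations at once. See Appendix B.3. ∎

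**Theorem 6 (Exactly obedient approximation).** For $B=\Delta(\Omega)$ and $\delta\in(0,1)$, an obedient policy with utility at least $(1-\delta)\mathrm{OPT}$ can be computed in time $2^{O(1/\delta)}\mathrm{poly}(|I|)$. There is no FPTAS unless P = NP, and no $2^{o(1/\delta)}\mathrm{poly}(|I|)$-time algorithm under Gap-ETH.

*Proof.* See Appendix B.4. ∎

## 5 Discussion

Our results sharpen the conclusion of [15] that control of the signaling scheme makes framing easier to optimize. On the simplex, the framing-only problem has no nontrivial constant additive approximation, while the joint problem has an approximation scheme. The joint problem remains approximable on boxes and total-variation balls. The advantage disappears on arbitrary polytopes, so the shape of the set of beliefs that language can induce is essential.

Theorems 4–6 use beliefs on the boundary of the simplex, as the program of [15] allows. Theorems 1–3 do not rely on the treatment of zero-probability signals. It would be useful to know the complexity of exact obedience when $B$ is the open simplex. We also leave open the best dependence on $\kappa$ in Theorem 2.

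## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

A Label Cover instance is a bipartite graph without isolated vertices, with a map $p_e:\Sigma\to\Sigma$ on each edge $e=(i,j)$. A labeling of the vertices satisfies $e$ if $p_e$ sends the label of $i$ to the label of $j$. For each $\gamma>0$ there is a constant alphabet $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\gamma$ fraction of the edges [6, 24]. Take $\gamma=\delta^3$.

Let $Z$ consist of the pairs $(i,T)$, where $i$ is a vertex and $T\subseteq\Sigma$. Under $\nu$, the vertex is a random endpoint of a random edge, and $T$ contains each label independently with probability $\delta$. Let $V$ consist of the functions
$$f(i,T)=\frac1\delta\sum_{b\in T}x_i(b),$$
where the vectors $x_i\in\mathbb R^\Sigma$ all have the same coordinate sum and satisfy $x_j(b)=\sum_{a:p_e(a)=b}x_i(a)$ on every edge $e=(i,j)$. Equations for $V$ are obtained by linear algebra.

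We have $f\in F$ exactly when all the $x_i$ are probability distributions. If $F$ is empty, which a linear program detects, the instance is unsatisfiable. In that case we output the fixed No instance with $|Z|=1$ and $V=\mathbb R$.

A satisfying labeling gives point masses $x_i$, for which $\nu(f=0)=1-\delta$.

Now take any $f\in F$ and draw the labels independently from the $x_i$. An edge $(i,j)$ is satisfied with probability $\|x_j\|_2^2$. This is at least $\|x_i\|_2^2$, since $x_j$ is obtained by merging entries of $x_i$. In the No case it follows that $\mathbb E_\nu\|x_i\|_2^2\le\gamma$. Hence
$$\mathbb E_\nu(f-1)^2=\frac{1-\delta}\delta\,\mathbb E_\nu\|x_i\|_2^2\le\delta^2.\qquad∎$$

### A.2 Proof of Theorem 1

Apply Lemma 1 with a rational parameter $\alpha\le\delta/2$. Write $V$ as the common kernel of linear forms $E_1,\dots,E_{d-1}$, and let $N=\lceil d/\alpha\rceil$. For $z\in Z$ and $\lambda\in\{1,\dots,N\}$, define a linear form on $\mathbb R^Z$ by
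$$P_{z,\lambda}(y)=\rho\Big(\sum_{k=1}^{d-1}\lambda^kE_k(y)+\lambda^dy(z)\Big).$$
The common factor $\rho>0$ makes all coefficients at most $1/2$ in absolute value. All these numbers have polynomial bit length.

**The instance.** Let $\Omega=Z\cup\{o\}$, with $\mu_0$ uniform. The signals are triples $s=(z,\lambda,\sigma)$ with $\sigma=\pm1$. With $q(s)=\nu(z)/(2N)$, set
$$\pi(s|o)=q(s),\qquad\pi(s|\omega)=q(s)\big(1+\sigma P_{z,\lambda}(e_\omega)\big)\quad(\omega\in Z).$$
These are full-support distributions, and the true probability of $s$ is at most $\frac32q(s)$.

The receiver's three actions pay $\mathbf 1[\omega=o]$, $\mathbf 1[\omega\ne o]$ and $\frac12+\zeta$, for a small $\zeta>0$ chosen below. Each is the unique best response to some belief. The sender gets 1 from the third action and 0 from the others.

For a belief $\mu$ with restriction $y$ to $Z$, put
$$J_s(\mu)=|y|-\mu(o)+\sigma P_{z,\lambda}(y).$$
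After signal $s$, the posterior probability of $Z$ minus that of $o$ is $J_s(\mu)/(1+\sigma P_{z,\lambda}(y))$. The denominator lies in $[1/2,3/2]$. So the third action is taken if $J_s(\mu)=0$, and only if $|J_s(\mu)|\le3\zeta$.

For a nonempty set $S'$ of signals, $\min_\mu\max_{s\in S'}|J_s(\mu)|$ is the value of a linear program of polynomial bit length. It is therefore either zero or at least $2^{-\mathrm{poly}}$, uniformly in $S'$. Choose $\zeta<1/2$ with $3\zeta$ below this bound. The optimal utility is then the maximum over $\mu$ of the true probability of $\{s:J_s(\mu)=0\}$.

**Yes case.** Take $\mu(o)=1/2$ and $y$ proportional to $f$. Then $J_s(\mu)=0$ whenever $f(z)=0$. The other signals have true probability at most $3\alpha/2\le\delta$.

**No case.** Suppose that $|y|\ne\mu(o)$ or $y\notin V$. For each $(z,\sigma)$, the expression $J_s(\mu)$ is then a nonzero polynomial in $\lambda$ of degree at most $d$. It vanishes with $q$-probability at most $d/N\le\alpha$.

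Otherwise $y$ is a positive multiple of some $f\in F$, and $J_s(\mu)=0$ exactly when $f(z)=0$. This has $q$-probability at most $\alpha^2$. In both cases the true probability is at most $\delta$. ∎

## B Omitted Proofs in Section 4

### B.1 Charging for the Support of a Belief

Our lower bounds for $B=\Delta(\Omega)$ pass through an auxiliary problem. A *core instance* has states $\Omega'$, actions $A'$, receiver payoffs in $[1/2,1]$, and costs $c(a,\omega)\in[0,1]$. Its actions need not be inducible. A distribution $x$ on $A'\times\Omega'$ is *obedient* if each action $a$ is a best response to the weights $x(a,\cdot)$. Writing $x(\omega)=\sum_ax(a,\omega)$, define
$$\mathrm{cost}(x)=\sum_{\omega:\,x(\omega)>0}\ \sum_a\frac{x(a,\omega)}{x(\omega)}\,c(a,\omega).$$

We extend a core instance to a joint optimization instance with $B=\Delta(\Omega)$. Add two actions $b_1,b_2$. Then add an *anchor* state $s_a$ for every action $a\in A'\cup\{b_1,b_2\}$.

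- Every action $a$ pays the receiver 1 at $s_a$. An action in $A'$ pays $1/2$ at every other anchor. The action $b_i$ pays 0 at every state except $s_{b_i}$.
- At core states, $b_1$ and $b_2$ cost 0. At $s_{b_1}$, the action $b_2$ costs 0. At every other anchor, $b_1$ costs 0. All remaining costs at anchors are 1.
- The prior $\mu_0$ is uniform and $u=1-c$.

Every action is uniquely optimal at its anchor, and $W=1$. With $n$ the total number of states, $U(\pi)=1-C(\pi)/n$, where $C(\pi)=\sum_{\omega,a}\pi(a|\omega)c(a,\omega)$.

**Lemma 2.**

(i) Let $(\mu,\pi)$ be $\varepsilon$-obedient with $C(\pi)\le1/4$. Under $\mu$, the anchors have probability at most $16\varepsilon$, and $b_1,b_2$ are recommended with total probability at most $12\varepsilon$.

(ii) For $\tau\le1/4$, we have $\mathrm{OPT}\ge1-\tau/n$ if and only if the core instance has an obedient distribution of cost at most $\tau$.

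*Proof.* Let $\sigma$ be the mass of the anchors and $X_i$ the probability of recommending $b_i$. Let $x_i=\mu(s_{b_i})\pi(b_i|s_{b_i})$. Deviating from $b_i$ to a core action loses $1/2$ at $s_{b_i}$ and gains at least $1/2$ elsewhere. Hence $X_i\le2x_i+2\varepsilon$.

At each anchor the zero-cost action has probability at least $3/4$. Thus $x_1+x_2\le\sigma/4$ and
$$\tfrac34\sigma\le X_1+X_2\le\tfrac12\sigma+4\varepsilon.$$
This proves (i).

For (ii), take an obedient policy with $C(\pi)\le\tau$. By (i), the distribution $x(a,\omega)=\mu(\omega)\pi(a|\omega)$ is supported on $A'\times\Omega'$. It is obedient and has cost at most $\tau$.

Conversely, given $x$, let $\mu$ be its marginal and $\pi$ its conditional distribution. At states of zero mass, recommend an action of zero cost. This policy is obedient and has $C(\pi)=\mathrm{cost}(x)$. ∎

We use one special case twice. Take linear forms $g_1,\dots,g_J$ on $\mathbb R^{\Omega'}$ with coefficients in $[-2,2]$, and a *price* $p\in(0,1]$. The associated *support instance* has an action $a$ with payoff $3/4$ and cost $p$ at every state. For each $j$ it also has an action $d_j$ with payoff $3/4+g_j(e_\omega)/8$ and cost 1. The action $a$ is a best response to weights $z$ exactly when $g_j(z)\le0$ for all $j$.

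### B.2 Proof of Theorem 4

**Lemma 3 (cf. [16, Lemma 4.1]).** For every $\beta\in(0,1/4]$ there is an integer $t_0$ with the following property. For each multiple $t$ of $t_0$, one can construct a set $\mathcal C\subseteq\{\pm1\}^t$ of size at most $e^{17\beta^2t}$, in time polynomial in this bound, such that
$$\max_{\sigma\in\mathcal C}\langle\sigma,x\rangle\ge\beta\|x\|_1\qquad\text{for all }x\in\mathbb R^t.$$

*Proof.* Fix $x$ with $\|x\|_1=1$. Draw independent signs with means $4\beta\,\mathrm{sign}(x_i)$. Then $\langle\sigma,x\rangle$ has mean $4\beta$ and is at most 1, so it is at least $2\beta$ with probability at least $2\beta$. The density of this law relative to the uniform law has second moment at most $(1+16\beta^2)^t$. By Cauchy–Schwarz, the same event has uniform probability at least $4\beta^2e^{-16\beta^2t}$.

The unit $\ell_1$-sphere has a $\beta$-net in $\ell_1$ of size at most $(3/\beta)^t$. For a large enough $t=t_0$, a union bound shows that $\lfloor e^{17\beta^2t_0}\rfloor$ uniform sign vectors achieve $2\beta$ at every net point with positive probability. They then achieve $\beta$ on the whole sphere. Fix one such set, which has constant size. Its Cartesian powers handle all multiples of $t_0$. ∎

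**The instance.** Let $\gamma$ and $D$ be the Gap-ETH constants, with $\gamma$ rational. Set
$$\eta=\frac\gamma{120D^2},\qquad\varepsilon_0=\frac{\eta^2}{13},\qquad\beta=\frac{72\varepsilon}\eta\le\frac14.$$
Given a formula with $N$ clauses, let $t$ be the least multiple of $t_0$ that is at least $\sqrt N/\beta$, and let $k=\lceil N/t\rceil$. Pad the formula with clauses on fresh variables to reach $tk$ clauses, and split them into $t$ blocks of size $k$. For large $N$, every assignment to a No instance violates at least $\gamma tk/2$ clauses.

The core states are the pairs $(i,\alpha)$, where $\alpha$ assigns the variables of block $i$ and satisfies all its clauses. If some block has no such assignment, we reject at once. For $z\in\mathbb R^{\Omega'}$, let $z_i$ be the sum of $z$ over block $i$. Let $z_{i,y}$ be its sum over the states of block $i$ that set variable $y$ to true.

Form a multigraph on the blocks, with an edge $(i,j,y)$ for each variable $y$ shared by blocks $i<j$. Its degrees are at most $3kD$, so greedy coloring splits its edges into at most $6kD$ matchings. Consider the following linear maps $T$ into $\mathbb R^t$:

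- the map $z\mapsto\big(z_i-\frac1t\sum_jz_j\big)_i$;
- for each matching, the map listing $z_{i,y}-z_{j,y}$ over its edges, padded with zeros.

Each satisfies $\|Tz\|_1\le2\|z\|_1$. Take the support instance with the forms $\langle\sigma,Tz\rangle$, for all these $T$ and all $\sigma\in\mathcal C$, and with price $\varepsilon/t$. Extend it as in Appendix B.1.

**Completeness.** Given a satisfying assignment, put mass $1/t$ on its restriction to each block and recommend $a$. All the forms vanish and the cost is $\varepsilon$. So $\mathrm{OPT}\ge1-\varepsilon/n$, and an algorithm as in the theorem returns a policy with $C(\pi)\le\varepsilon$.

**Soundness.** Suppose that $(\mu,\pi)$ is $\varepsilon$-obedient and $C(\pi)\le\varepsilon$. The actions $d_j$ cost 1, so they are recommended with total probability at most $\varepsilon$. Put $z(\omega)=\mu(\omega)\pi(a|\omega)$ on $\Omega'$. Lemma 2(i) gives
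$$\sum_{\omega\in\Omega'}\mu(\omega)\big(1-\pi(a|\omega)\big)\le13\varepsilon,\qquad|z|\ge1-29\varepsilon\ge1-\eta.\tag{3}$$
The anchors contribute at most $8\varepsilon$ in absolute value to the gain of deviating from $a$ to $d_j$. Hence $g_j(z)\le72\varepsilon$ for every $j$. By Lemma 3, $\|Tz\|_1\le\eta$ for every $T$.

Let $S=\{\omega\in\Omega':\pi(a|\omega)\ge1-\eta\}$. The cost bound gives $\sum_{\omega\in\Omega'}\pi(a|\omega)\le t$, so $|S|\le(1+2\eta)t$. By (3), $\mu(\Omega'\setminus S)\le13\varepsilon/\eta\le\eta$. The restriction $z'$ of $z$ to $S$ therefore satisfies
$$|z'|\ge1-2\eta,\qquad\|Tz'\|_1\le3\eta,\qquad\sum_i|z'_i-1/t|\le5\eta.$$

All but $10\eta t$ blocks have $z'_i\ge1/(2t)$. Each of these contains a state of $S$, so at most $12\eta t$ of them contain more than one. Call a block *good* if $z'_i\ge1/(2t)$ and it contains exactly one state of $S$. At most $22\eta t$ blocks are not good.

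Suppose that the assignments of two good blocks disagree on a variable $y$. Their edge then has $|z'_{i,y}-z'_{j,y}|\ge1/(2t)$. Each matching has at most $6\eta t$ such edges, so at most $36\eta Dtk$ variables are disputed.

Give each variable its value in some good block containing it, or an arbitrary value if there is none. A violated clause lies outside the good blocks or contains a disputed variable. The number of violated clauses is thus at most $(22\eta+36\eta D^2)tk<\gamma tk/2$. So the formula is not a No instance.

**Running time.** We have $m\le(6kD+1)e^{17\beta^2t}+3$ and $n\le t8^k+m$. For large $N$, both $\ln m$ and $\ln n$ are at most $20\beta\sqrt N$. The instance is built in time $2^{O(\sqrt N)}$, and
$$\frac{\ln n\,\ln m}{\varepsilon^2}\le400\,(72/\eta)^2N.$$
The constant on the right does not depend on $\varepsilon$. For small enough $c$, running the algorithm and checking whether $C(\pi)\le\varepsilon$ would contradict Gap-ETH. ∎

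### B.3 Proof of Theorem 5

Membership in $\exists\mathbb R$ is immediate from Definition 1. Hardness rests on the following identity.

**Lemma 4.** Let $(\alpha_1,\dots,\alpha_4)=(1,-3,3,-1)$ and
$$G(x,y)=\sum_{p,q=1}^4\frac{\alpha_p\alpha_q(p+q)^3}{pq+(p-q)x-y}.$$
There is a rational $\rho\in(0,1/10]$ such that, on $[-\rho,\rho]^2$, we have $G(x,y)=(y-x^2)^2R(x,y)$ with $R>0$.

*Proof.* The weights $\alpha_p$ annihilate all polynomials in $p$ of degree at most 2. Put $s=y-x^2$, $P=1/(p-x)$, $Q=1/(q+x)$ and $D=(p-x)(q+x)$. The denominator of the $(p,q)$ term is $D-s$, and
$$\frac1{D-s}=\frac1D+\frac s{D^2}+\frac{s^2}{D^2(D-s)}.$$
Since $(p+q)/D=(p+q)PQ=P+Q$, we have
$$\frac{(p+q)^3}D=(p+q)^2P+(p+q)^2Q,\qquad\frac{(p+q)^3}{D^2}=(p+q)P^2+(p+q)Q^2+2P+2Q.$$
Each summand on the right is a polynomial of degree at most 2 in one index when the other is fixed. All of them therefore vanish when summed against $\alpha_p\alpha_q$.

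This leaves $G=s^2R$, where $R=\sum_{p,q}\alpha_p\alpha_q(p+q)^3/(D^2(D-s))$ is continuous near the origin. Finally,
$$R(0,0)=\sum_{p,q}\alpha_p\alpha_q\Big(\frac1p+\frac1q\Big)^3=6\Big(\sum_p\frac{\alpha_p}p\Big)\Big(\sum_q\frac{\alpha_q}{q^2}\Big)=6\cdot\frac14\cdot\frac{25}{48}>0.\qquad∎$$

**The source problem.** ETR-INV asks whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete [2].

The equation $xy=1$ holds exactly when some $s\in[0,4]$ satisfies $(x-y)^2=s$ and $(x+y)^2=s+4$. We thus obtain a polytope $\mathcal P\subseteq[0,4]^d$ and pairs $(f_k,g_k)$ of affine functions, and must decide whether some $\xi\in\mathcal P$ has $g_k(\xi)=f_k(\xi)^2$ for all $k$. Replacing $(f_k,g_k)$ by $(\lambda f_k,\lambda^2g_k)$ for a small constant $\lambda$, we may assume that $|f_k|,|g_k|\le\rho/4$ on $\mathcal P$.

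**States.** Each *ordinary* core state has an affine profile $z_\omega(\xi)$ and a weight $\gamma_\omega$. The number $M>0$ is chosen below.

| State | $z_\omega(\xi)$ | $\gamma_\omega$ |
|---|---|---|
| a unit state | $1$ | $0$ |
| one for each variable $i$ | $\xi_i$ | $0$ |
| first scale state | $2$ | $M$ |
| second scale state | $1/2$ | $-M$ |
| $(k,p,q)$ with $1\le p,q\le4$ | $\dfrac{(p-q)f_k(\xi)+\frac12-g_k(\xi)}{pq-\frac12}$ | $\dfrac{\alpha_p\alpha_q(p+q)^3}{pq-\frac12}$ |

On $\mathcal P$ all profiles are nonnegative, and those with nonzero weight are positive.

Add two *marker* states $o_1,o_2$ of weight 0. Let $z_{o_1}(\xi)$ be the sum of the ordinary profiles, and let $z_{o_2}(\xi)=0$. Let $\bar z$ equal 1 on ordinary states, 0 at $o_1$, and the number of ordinary states at $o_2$. Define the cones
$$K_1=\{0\}\cup\{r\,z(\xi):r>0,\ \xi\in\mathcal P\},\qquad K_2=\{r\bar z:r\ge0\}.$$

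Each can be written as $K_i=\{z\ge0:\ \psi(z)\le0\text{ for all }\psi\in\mathcal G_i\}$ for an explicit list $\mathcal G_i$ of linear forms. For $K_1$, homogenize the constraints of $\mathcal P$ and the profile equations using the unit coordinate. The bounds $0\le\xi_i\le4$ force the whole vector to vanish when that coordinate does. Scale all forms to have coefficients in $[-1/2,1/2]$.

**Actions.** For $i=1,2$, the action $a_i$ pays the receiver $\mathbf 1[\omega=o_i]$. For each $\psi\in\mathcal G_i$, a *checking* action pays $\mathbf 1[\omega=o_i]+\psi(e_\omega)$. A common increasing affine map puts all payoffs in $[1/2,1]$.

The action $a_i$ is a best response to $z\ge0$ if and only if $z\in K_i$. Its own checking actions give necessity. For sufficiency, note that $z\in K_i$ has half its mass on $o_i$ and none on the other marker. Before the affine map, $a_i$ therefore earns $|z|/2$, and every action of the other family earns at most $|z|/2$.

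**Costs.** Write $\gamma^\pm=\max\{\pm\gamma,0\}$ and $\Gamma=\sum_\omega|\gamma_\omega|$. Let $c(a_1,\omega)=\gamma_\omega^-$ and $c(a_2,\omega)=\gamma_\omega^+$, and let checking actions cost $\Gamma$ everywhere. Set
$$\tau=\sum_\omega\gamma_\omega^--\frac M3\in(0,\Gamma).$$
After dividing the costs and $\tau$ by $4\Gamma$, Lemma 2(ii) applies. It remains to show that an obedient distribution of cost at most $\tau$ exists exactly when the quadratic system is solvable.

A distribution that uses only checking actions costs at least $\Gamma>\tau$. In any other obedient distribution, delete the mass on checking actions and renormalize. This preserves obedience and does not raise the cost, because checking actions are the most expensive at every state. So it suffices to consider distributions with $x(a_1,\cdot)\in K_1$, $x(a_2,\cdot)\in K_2$ and no other mass. All of these are obedient.

We may assume that $\mathcal P$ is nonempty, since a linear program checks this. Write $x(a_1,\cdot)=r_1z(\xi)$ and $x(a_2,\cdot)=r_2\bar z$, and let $r=r_1/r_2\in[0,\infty]$. States of weight zero cost nothing. Every other state costs
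$$\frac{\gamma_\omega^-\,rz_\omega(\xi)+\gamma_\omega^+}{rz_\omega(\xi)+1}=\gamma_\omega^-+\frac{\gamma_\omega}{1+rz_\omega(\xi)},$$
with the limit understood at $r=\infty$. Summing over the states gives
$$\mathrm{cost}(x)-\tau=M\,h(r)+\sum_kG\Big(rf_k(\xi),\ rg_k(\xi)+\frac{1-r}2\Big),\tag{4}$$
where
$$h(r)=\frac1{1+2r}-\frac1{1+r/2}+\frac13=\frac{2(r-1)^2}{3(1+2r)(2+r)}.$$

The sum over $k$ in (4) equals $\sum\gamma_\omega/(1+rz_\omega(\xi))$ over the states $(k,p,q)$. Its absolute value is thus at most $\Gamma_0=\sum_{k,p,q}|\gamma_{(k,p,q)}|$, which does not depend on $M$. There is a constant $h_0>0$ with $h(r)\ge h_0$ whenever $|r-1|>\rho$, including at $r=\infty$. Choose an integer $M>\Gamma_0/h_0$. Then (4) is positive for all such $r$.

If $|r-1|\le\rho$, all arguments of $G$ in (4) lie in $[-\rho,\rho]$. By Lemma 4, every term is then nonnegative. All terms vanish exactly when $r=1$ and $g_k(\xi)=f_k(\xi)^2$ for every $k$. This completes the reduction. ∎

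### B.4 Proof of Theorem 6

**The algorithm.** The cases $n=1$ and $W=0$ are trivial. Following the idea of [15, Theorem 3], concentrate the belief on a state of least $w(\omega)$. Recommend a receiver-optimal action there and a favorite action everywhere else. With an exact point mass, this policy is obedient. Hence $L^*\le W/n$ and $\mathrm{OPT}\ge W/2$. If $n\ge1/\delta$, return this policy.

Otherwise let $h=\delta W/(2n)$. Enumerate the vectors $k\in\mathbb Z_{\ge0}^\Omega$ with sum at most $2/\delta$. There are at most $2^{n+2/\delta}\le2^{3/\delta}$ of them. For each one, use linear programming to look for an obedient distribution $x$ on $A\times\Omega$ with
$$\sum_a\ell(a,\omega)\,x(a,\omega)\le(k_\omega+1)\,h\sum_ax(a,\omega)\qquad\text{for all }\omega.$$
Convert each solution to a policy, using favorite actions at states of zero mass, and return the best.

Consider the vector $k$ obtained by dividing an optimal policy's loss at each state by $h$ and rounding down. Its sum is at most $L^*/h\le2/\delta$, and its linear program is feasible. Any solution of that program has loss at most
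$$L^*+nh=L^*+\delta W/2\le L^*+\delta\,\mathrm{OPT}.$$

**The lower bounds.** Take a graph with $V$ vertices, $E\ge1$ edges and vertex cover number $\mathrm{vc}$. Form the support instance whose states are the vertices, with price $p=1/(4V)$ and a form
$$g_{ij}(z)=\frac1V\sum_lz_l-z_i-z_j$$
for every edge $ij$.

Recommending $a$ under the uniform distribution on a minimum cover is obedient and costs $p\cdot\mathrm{vc}\le1/4$. Conversely, an obedient distribution of cost below 1 has $x(a,\cdot)\ne0$. The support of $x(a,\cdot)$ is then a vertex cover, and each of its states costs at least $p$. By Lemma 2(ii),
$$\mathrm{OPT}=1-\frac{\mathrm{vc}}{4Vn},\qquad n=V+E+3.$$
An FPTAS would therefore compute $\mathrm{vc}$ in polynomial time.

Finally, take a Gap-ETH formula with $N$ clauses. Create a vertex for each literal occurrence, and join two occurrences if they share a clause or contradict each other. This graph has $O(N)$ vertices and edges. Its independence number is the largest number of simultaneously satisfiable clauses. The Yes and No cases thus differ by at least $\gamma N$ in $\mathrm{vc}$, and by $\Omega(1/N)$ in OPT. A $(1-\delta)$-approximation with a suitable $\delta=\Theta(1/N)$ distinguishes them. Running time $2^{o(1/\delta)}\mathrm{poly}(|I|)$ would then contradict Gap-ETH. ∎
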